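# Retraining-Optimal Multi-Source Data Selection via Reducible Losses: A Cube-Root Law and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data selection methods repeatedly retrain a model and inspect its per-sample losses. We determine how many retrainings this requires. Consider smooth, strongly convex losses with $d$ parameters and a total budget of $K$ samples. With $T\le cd$ retrainings, the minimax excess loss is

$$\Theta\Big(\frac1K\min\Big\{1,\ \frac dK+\frac d{T^3}\Big\}\Big),$$

provided that the dataset has size at most $\exp(d^{1/3})$ and at most half of each source is kept. No logarithmic factor is hidden, and the rate does not depend on the number or sizes of the sources. Thus beating random sampling by a large constant factor takes $\Theta(d^{1/3})$ retrainings, and reaching the best possible rate $d/K^2$ takes $\Theta(\min\{d,K^{1/3}\})$. The upper bound is attained by an algorithm, `ReBal`, that sees only reducible losses and needs no submodularity. The lower bound holds for all adaptive randomized methods, even those that use hypergradients and return weighted subsets.

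## 1 Introduction

Data selection seeks a small training set whose model is nearly as good as the full-data model. A random subset costs nothing to find. A selection method is therefore worth running only if its gain over random sampling repays its cost, and this has been questioned empirically [7].

In bilevel methods the dominant cost is retraining. The 0-1 relaxation [2, 3] retrains on fractional masks, and the probabilistic relaxation [4] retrains on sampled subsets. Cai et al. [1] introduced a relaxation with a separate budget for each data source. Their algorithm `ReSGD` uses the *reducible loss* [5, 6], the difference between a sample's losses under two trained models, so that one retraining scores many samples. Three gaps remain.

- ❶ **No provable gain over random sampling.** The guarantee in [1] assumes weak submodularity and secures at most half of the optimal loss reduction. For strongly convex losses and proportional budgets, a random subset already has excess loss $O(1/K)$.
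- ❷ **Large retraining counts.** For additive error $\epsilon$, that guarantee uses $O(hnK_{\max}^2/\epsilon^2)$ retrainings, with $h$ sources, $n$ samples and largest budget $K_{\max}$. Greedy methods that add one sample at a time use $K$.
- ❸ **No lower bounds.** To our knowledge, nothing rules out an optimal method that retrains a constant number of times.

This leaves a basic question.

> How good a subset can be found with $T$ retrainings, and are reducible losses enough to find it?

We answer it up to constant factors.

- We show that $O(\min\{d,(d/\epsilon)^{1/3}\})$ retrainings improve the random-sampling rate by a factor $\epsilon$, down to the limit $\epsilon\asymp d/K$. The algorithm also rounds any fractional mask with the same guarantee on the model parameters.
- For polynomially large $K$, we show that unweighted feasible subsets suffice for the cube-root bound, at the cost of one logarithm.
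- We prove a matching lower bound in a stronger query model. The proof hides a hard matrix of size about $T$ among up to about $T^3$ decoy directions.

## 2 Multi-Source Bilevel Data Selection with a Retraining Budget

### 2.1 Background

The dataset $\mathcal D$ is a disjoint union of sources $\mathcal D_1,\dots,\mathcal D_h$, with sizes $n_i$ and budgets $1\le K_i\le n_i$. Put $n=\sum n_i$ and $K=\sum K_i$. A subset $S$ is *feasible* if $|S\cap\mathcal D_i|=K_i$ for all $i$. We identify it with its indicator $\mathbf 1_S$. The fractional masks form the polytope

$$\mathcal P=\Big\{w\in[0,1]^n:\ \sum_{e\in\mathcal D_i}w_e=K_i\ \text{ for all } i\Big\}.$$

Sample $e$ has a loss $\ell_e:\mathbb R^d\to\mathbb R$, which includes any regularizer. For nonzero weights $w\ge0$, the lower-level solution is

$$\theta^*(w)=\arg\min_\theta\sum_e w_e\ell_e(\theta).$$

Let $\bar\pi_e=K_i/n_i$ for $e\in\mathcal D_i$. The upper-level loss and the *excess loss* are

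$$\mathcal L=\frac1K\sum_e\bar\pi_e\ell_e,\qquad \mathcal E(w)=\mathcal L(\theta^*(w))-\min\mathcal L .$$

For one source, or for budgets proportional to the source sizes, $\mathcal L$ is the full-data average loss.

**Assumption 1.** Each $\ell_e$ has an $L_H$-Lipschitz Hessian with $\mu I\preceq\nabla^2\ell_e\preceq\nu I$. Moreover, $\|\nabla\ell_e(\theta^*(w))\|\le G$ for all $e$ and all $w\in\mathcal P$.

These parameters and $d$ are known to the selector. Write $\kappa=\nu/\mu$. For $w,w'\in\mathcal P$, strong convexity and smoothness give

$$\|\theta^*(w')-\theta^*(w)\|\le\frac1{\mu K}\Big\|\sum_e(w'_e-w_e)\nabla\ell_e(\theta^*(w))\Big\|,\qquad \mathcal E(w)\le\frac\nu2\|\theta^*(w)-\theta^*(\bar\pi)\|^2.\tag{1}$$

In particular, random sampling achieves $\mathbb E\,\mathcal E(S)\le\kappa G^2/(\mu K)$; see Lemma 4.

### 2.2 The Retraining Complexity

**Definition 1.** In one *retraining*, the selector submits $w\in\mathcal P$ and receives $(\ell_e(\theta^*(w)))_{e\in\mathcal D}$. Let $\mathcal E_T$ be the infimum of all $\varepsilon$ for which some randomized selector, using $T$ retrainings, returns a feasible $S$ with $\Pr[\mathcal E(S)\le\varepsilon]\ge2/3$ on every instance satisfying Assumption 1.

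Throughout, $c$ and $C$ denote positive absolute constants unless stated otherwise.

**Theorem 1 (Proof in Appendix F).** *Suppose that $K_i\le n_i/2$ for all $i$ and $\ln n\le d^{1/3}$. Up to factors depending only on $\kappa$,*

$$\mathcal E_T\asymp\frac{G^2}{\mu K}\cdot\begin{cases}\min\{1,\ d/K+d/T^3\},&1\le T\le cd,\\[2pt] \min\{1,\ d/K\},&T\ge Cd.\end{cases}$$

**Remark 1.** For fixed $\kappa$ and $d/K\ll\epsilon\ll1$, improving the random-sampling rate by a factor $\epsilon$ takes $\Theta(\min\{d,(d/\epsilon)^{1/3}\})$ retrainings. The two size conditions are used only in the lower bound.

**Remark 2.** Cai et al. pass from marginal gains to reducible losses through their Eq. (9). With $R(S)=\sum_e[\ell_e(\theta^*(S))-\ell_e(\theta^*(\mathcal D))]$, it reads

$$R(S\cup\{e\})-R(S)=\ell_e(\theta^*(\mathcal D))-\ell_e(\theta^*(S)).$$

We do not use this identity, because it can hold for all $S$ and $e$ only when $R$ is modular. Indeed, summing over $e\in\mathcal D$ gives $(|\mathcal D\setminus S|-1)R(S)=\sum_{e\notin S}R(S\cup\{e\})$. Induction on $|\mathcal D\setminus S|$ then gives $R(S)=\sum_{e\notin S}R(\mathcal D\setminus\{e\})$.

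## 3 Data Selection via Two-point Reducible Losses

Fix $w\in\mathcal P$. Let $V$ have columns $\nabla\ell_e(\theta^*(w))$, and put

$$H=\frac1K\sum_ew_e\nabla^2\ell_e(\theta^*(w)),\qquad A_w=\frac{\mu}{G^2}V^\top H^{-1}V.$$

The matrix $A_w$ is positive semidefinite, has rank at most $d$, and has diagonal entries at most $1$. Write $\|x\|_A^2=x^\top Ax$. By (1),

$$\|\theta^*(S)-\theta^*(w)\|^2\le\frac{\kappa G^2}{\mu^2K^2}\|\mathbf 1_S-w\|_{A_w}^2.\tag{2}$$

The selector cannot see $A_w$, but reducible losses let it multiply by $A_w$. Let $\mathcal T_w$ be the space of vectors that are supported on the fractional coordinates of $w$ and sum to zero on each source.

**Lemma 1 (Proof in Appendix C).** *For every $u\in\mathcal T_w$ and $\delta>0$, the selector can choose $t>0$ such that $w+tu\in\mathcal P$ and*

$$\Big\|\frac{\mu K}{G^2t}\Big(\ell_e(\theta^*(w))-\ell_e(\theta^*(w+tu))\Big)_{e\in\mathcal D}-A_wu\Big\|\le\delta .$$

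In this section, a *product* means a matrix-vector product computed to an accuracy $\delta$ of our choice.

### 3.1 Vector Balancing with Few Products

The core task is to find a sign vector of small $A$-norm. Algorithm 1 walks from the center of $Q=[-1,1]^N$ toward a vertex. Each stage proposes a random step and then corrects it so that it has small $A$-norm.

---

**Algorithm 1: `Balance`$(A,\eta)$**

Set $y=0\in\mathbb R^N$ and $\varrho=0.995$. Let $C_0$ be a large constant. For each $s=0,1,\dots$ with $\varrho^s>\eta$:

1. Put $r_j=1-|y_j|$ and $\Phi=\sum_j\sqrt{r_j}$. Leave the loop if $\Phi=0$. Put $B=\operatorname{diag}(r)A\operatorname{diag}(r)$ and $k=k_s=\lceil C_0(d/\eta)^{1/3}\varrho^{s/6}\rceil$.
2. **Sketch.** Draw a standard Gaussian $\Omega\in\mathbb R^{N\times k}$ and compute $Y=B\Omega$. Put $L=90\Phi/k$ and $M=LI+\frac2\Phi YY^\top$.
3. **Propose.** Draw $\xi$ uniformly from $[-\frac12,\frac12]^N$. Let $u_0=z_0$ minimize $\psi(u)=L\|u-\xi\|^2+\frac2\Phi\|Y^\top u\|^2$ over $Q$.
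4. **Correct.** For $t=1,\dots,k$, with $\alpha_t=2/(t+1)$, set
$$\begin{aligned}p_t&=(1-\alpha_t)u_{t-1}+\alpha_tz_{t-1},\\ z_t&=\arg\min_{z\in Q}\ t\langle Bp_t,z\rangle+\|z-z_{t-1}\|_M^2,\\ u_t&=(1-\alpha_t)u_{t-1}+\alpha_tz_t.\end{aligned}$$
5. Update $y\leftarrow y+\operatorname{diag}(r)u_k$.

Return independent signs $\sigma_j$ with means $y_j$.

---

**Theorem 2 (Proof in Appendix B).** *Let $A\succeq0$ be an $N\times N$ matrix of rank at most $d$ with diagonal entries at most $1$, and let $\eta\in(0,1]$. Algorithm 1 uses $O((d/\eta)^{1/3})$ products. There is an event $\mathcal G$ of probability at least $1-\eta/100$ such that*

$$\mathbb E\big[\|\sigma\|_A^2\mathbf 1_{\mathcal G}\big]\le C(\eta N+d).$$

**Remark 3.** The correction has expected squared length $O(d)$, however large $N$ is. The sketch reduces the effective curvature by a factor $k$, and acceleration gains a further factor $k^2$. Together these give the rate $d/k^3$.

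### 3.2 From Signs to Feasible Subsets

Given $\pi\in\mathcal P$ and $\epsilon\in(0,\frac12]$, `ReBal` first rounds $\pi$ at random to a mask $w$ whose entries are multiples of $2^{-\lceil\log_2(1/\epsilon)\rceil}$. It then removes one binary digit at a time. To do so, it pairs samples within each source and lets Algorithm 1 decide which member of each pair is rounded up. When $\epsilon<d^{-2}$, it instead learns the relevant range of $A_w$ directly.

**Theorem 3 (Proof in Appendix C).** *`ReBal` uses $O(\min\{d,(d/\epsilon)^{1/3}\})$ retrainings, each on at most $2K/\epsilon$ weighted samples. It returns a feasible $S$ such that, with probability at least $0.9$,*

$$\|\theta^*(S)-\theta^*(\pi)\|^2\le\frac{C\kappa G^2}{\mu^2K}\Big(\epsilon+\frac dK\Big).$$

*For $\pi=\bar\pi$, this gives $\mathcal E(S)\le C\kappa^2\frac{G^2}{\mu K}(\epsilon+d/K)$.*

`ReSGD` trains one reference model and afterwards trains only on unweighted subsets within the budgets. For large $K$, this restricted access is nearly as powerful.

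**Theorem 4 (Proof in Appendix D).** *Suppose that $K_i$ divides $n_i$ for all $i$, that $\epsilon\in(0,\frac12]$, and that $K\ge C'(d/\epsilon)^{C}$. One retraining at $\bar\pi$ and $C'(d/\epsilon)^{1/3}\log(d/\epsilon)$ retrainings on feasible subsets suffice to find a feasible $S$ with $\mathcal E(S)\le C'\epsilon G^2/(\mu K)$, with probability at least $2/3$. Here $C'$ depends only on $\kappa$ and $L_HG/\mu^2$.*

## 4 A Matching Lower Bound via Decoy Directions

We now give the selector more power. In one *query* it may do any one of the following:

- obtain $\theta^*(w)$ for arbitrary nonzero $w\ge0$;
- obtain all $n$ losses, or all $n$ derivatives in a chosen direction, at any $\theta$;
- obtain the gradient or Hessian of any weighted sum of the losses at any $\theta$.

A retraining costs two queries, and an exact hypergradient costs $O(1)$. The selector may return any nonzero $w\ge0$ with at most $K_i$ nonzero entries in each source $\mathcal D_i$.

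**Theorem 5 (Proof in Appendix E).** *Suppose that $K_i\le n_i/2$ for all $i$, $2d\le K$, $\ln n\le d^{1/3}$ and $1\le T\le cd$. For every randomized selector making $T$ queries, there are losses*

$$\ell_e(\theta)=\frac\mu2\|\theta\|^2-\langle z_e,\theta\rangle,\qquad\|z_e\|\le G/2,\tag{3}$$

*for which its output satisfies, with probability at least $3/4$,*

$$\mathcal E(w)\ge\frac{cG^2}{\mu K}\min\Big\{1,\frac d{T^3}\Big\}.$$

A good subset gives an approximate null vector of $Z=(z_e)_e$. Finding the null vector of a singular Gaussian matrix of size $q$ takes $\Omega(q)$ products. However, the difficulty comes from a few small singular values, which carry only about a $q^{-3}$ fraction of the squared Frobenius norm. A selector could afford to ignore them.

We therefore add $d-q$ decoy directions with similar singular values and rotate everything at random. The selector has to cancel its error along most decoys. By exchangeability, it then also cancels its error along the hard directions.

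## 5 Conclusion

For smooth, strongly convex losses, the number of retrainings needed for data selection follows a cube-root law. Below order $d^{1/3}$, no retraining-based method gains more than a constant factor over random sampling in the worst case. Beyond that point the excess loss falls as $T^{-3}$, until it reaches the limit $d/K^2$ or $T$ reaches order $d$. Reducible losses attain this entire trade-off, and access to hypergradients does not improve it.

## References

[1] S. Cai, Q. Zhang, S. Ma, S. Liang, Y. Jing, D. Tao. Probabilistic multi-source data selection via learnable categorical priors: Variance reduction and guaranteed derandomization. arXiv:2610.14942, 2026.

[2] Z. Borsos, M. Mutný, A. Krause. Coresets via bilevel optimization for continual learning and streaming. NeurIPS, 2020.

[3] J. Hao, K. Ji, M. Liu. Bilevel coreset selection in continual learning: A new formulation and algorithm. NeurIPS, 2023.

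[4] X. Zhou et al. Probabilistic bilevel coreset selection. ICML, 2022.

[5] S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. ICML, 2022.

[6] R. Tong et al. Coreset selection via reducible loss in continual learning. ICLR, 2025.

[7] Y. Liu, Z. Han. Are coreset selection methods worth their cost? arXiv:2609.22894, 2026.

[8] T. Thiery, J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. arXiv:2102.09644.

[9] S. Fu, Y. Qiao, D. Tao, Z. Wan, Q. Zhang. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.

[10] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT, 2025.

[11] A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

[12] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl., 1981.

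[13] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.

[14] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[15] T. Rothvoss. Constructive discrepancy minimization for convex sets. SIAM J. Comput., 2017.

[16] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.

[17] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math., 1986.

[18] A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[19] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

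[21] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[22] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[24] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

[25] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. Ann. Statist., 2000.

[26] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[27] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

# Appendix

## A Related Work

**Guarantees for Data Selection.** Weakly submodular maximization [8, 9] gives approximation ratios from marginal-gain queries, each of which is a separate retraining in the bilevel setting. Other work studies which subsets exist [10] and how much validation data is needed to identify them [11]. We study the number of retrainings.

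**Discrepancy and Coresets.** When all gradients are visible, the rate $d/K^2$ follows from classical vertex rounding in the style of Bárány and Grinberg [12], and we do not claim it as new. Karnin and Liberty [16] connect discrepancy to coresets for learning. Our algorithm borrows pivotal sampling [13], digit-by-digit rounding [14], and Rothvoss's idea of projecting a random point onto a convex subset of the cube [15]. Lemma 2 uses the divergence formula for projections, as in [25].

**Matrix-Vector Complexity.** Treating large eigenvalues separately and accelerating on the rest is classical [17]. It yields cube-root rates for low-rank approximation [18] and for optimization with trace-bounded Hessians [19]. The posterior argument in Lemma 5 adapts the Wishart lower bounds of [20, 21], which are also the basis of the lower bound in [18]. The steps we believe to be new are the decoy reduction and the construction of integral solutions at the cube-root rate without logarithmic loss.

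## B Proof of Theorem 2

**Lemma 2.** *Let $E\subseteq\mathbb R^N$ be a subspace of codimension at most $d$, and let $\xi$ be uniform on $[-\frac12,\frac12]^N$. Then $\mathbb E\operatorname{dist}(\xi,E\cap Q)^2\le d/4$.*

*Proof.* Let $\Pi$ be the projection onto the polytope $E\cap Q$, and put $\rho=\xi-\Pi(\xi)$. The map $\rho$ is continuous and piecewise affine. Almost everywhere, its Jacobian is an orthogonal projection whose rank is the codimension of the smallest face containing $\Pi(\xi)$. Each coordinate with $|\Pi(\xi)_j|=1$ has $|\rho_j|\ge\frac12$. Hence $\partial_j\rho_j\ge0$ and

$$\sum_j\partial_j\rho_j\le d+4\|\rho\|^2.$$

Since $0\in E\cap Q$, we have $\|\rho\|^2\le\langle\xi,\rho\rangle$. Integration by parts gives

$$\mathbb E\|\rho\|^2\le\sum_j\mathbb E\Big[\tfrac12\big(\tfrac14-\xi_j^2\big)\partial_j\rho_j\Big]\le\tfrac18\big(d+4\,\mathbb E\|\rho\|^2\big).$$

Rearranging proves the claim. ∎

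We use two standard Gaussian estimates [22, 23]. An $m\times k$ standard Gaussian matrix with $m\le k$ has least singular value at least $\sqrt k-\sqrt m-t$, except with probability $e^{-t^2/2}$. For a fixed matrix $B$ and a standard Gaussian $\Omega$ with $k$ columns, $\|B\Omega\|\le\|B\|_F+(\sqrt k+t)\|B\|$, except with the same probability.

**Lemma 3.** *Let $B\succeq0$ with $\operatorname{tr}B\le\Phi$. With probability at least $1-2e^{-k/32}$, every $u$ satisfies*

$$u^\top Bu\le\frac{89\Phi}k\|u\|^2+\frac1\Phi\|\Omega^\top Bu\|^2.$$

*Proof.* Write $B=B_1+B_2$, where $B_1$ contains the eigenvalues above $16\Phi/k$. Then $\operatorname{rank}B_1\le k/16$, $\|B_2\|\le16\Phi/k$ and $\|B_2\|_F\le4\Phi/\sqrt k$. Apply the two estimates with $t=\sqrt k/4$ and $t=\sqrt k$ respectively. With the stated probability,

$$\|\Omega^\top B_1u\|\ge\tfrac12\sqrt k\,\|B_1u\|\ \text{ for all }u,\qquad\|\Omega^\top B_2\|\le36\Phi/\sqrt k.$$

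It follows that $\|Bu\|\le\frac2{\sqrt k}\|\Omega^\top Bu\|+\frac{88\Phi}k\|u\|$. Multiply by $\|u\|$ and apply the AM–GM inequality. ∎

**One stage.** We have $\operatorname{tr}B\le\sum_jr_j^2\le\Phi$. Call the stage *successful* if the event of Lemma 3 holds. Condition on the past and on a successful $\Omega$. This leaves $\xi$ uniform.

With inexact products, $\|Y-B\Omega\|\le\delta\sqrt k$. For small enough $\delta$, Lemma 3 therefore gives $B\preceq M$.

Let $u^*$ be the projection of $\xi$ onto $Q\cap\ker B$, and put $R=\|\xi-u^*\|$. The function $\psi$ is nonnegative, has Hessian $2M$, and is minimized over $Q$ at $u_0$. Hence

$$\|u_0-u^*\|_M^2\le\psi(u^*)\le LR^2+2kN\delta^2/\Phi.$$

Step 4 is the accelerated gradient method [26] for $f(u)=\frac12u^\top Bu$. Using $B\preceq M$, convexity and $f(u^*)=0$, we obtain

$$\tfrac{t(t+1)}4f(u_t)\le\tfrac{t(t-1)}4f(u_{t-1})+\tfrac t2\langle Bp_t,z_t-u^*\rangle+\tfrac12\|z_t-z_{t-1}\|_M^2.$$

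By optimality of $z_t$, the last two terms sum to at most

$$\tfrac12\|z_{t-1}-u^*\|_M^2-\tfrac12\|z_t-u^*\|_M^2+t\delta\sqrt N.$$

Choose $\delta$ small in terms of $k$, $N$ and $\Phi$, and telescope. For all $t\le k$,

$$\tfrac{t(t+1)}4\|u_t\|_B^2+\|z_t-u^*\|_M^2\le L(R^2+1).$$

Since $M\succeq LI$ and $u_k$ is a convex combination of the $z_t$, we get $\|u_k-\xi\|^2\le4(R^2+1)$. Lemma 2 gives $\mathbb E(R^2+1)\le5d/4$. Therefore

$$\mathbb E\|u_k\|_B^2\le\frac{450\,\Phi d}{k^3},\qquad\mathbb E\|u_k-\xi\|^2\le5d.\tag{4}$$

**Progress toward a vertex.** Write $u=u_k$, and let $\varsigma_j\in\{\pm1\}$ be a sign of $y_j$. The new slack satisfies $0\le r_j'\le r_j(1-\varsigma_ju_j)$. By concavity,

$$\sqrt{1-\varsigma_ju_j}\le\sqrt{1-\varsigma_j\xi_j}+|u_j-\xi_j|/\sqrt2 .$$

Direct integration gives $\mathbb E\sqrt{1-\xi_j}<0.99$. Using Cauchy–Schwarz, $\sum_jr_j\le\Phi$ and (4), we find

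$$\mathbb E\Phi'\le0.99\,\Phi+\sqrt{5d\Phi/2}\le\varrho\,\Phi+125d.\tag{5}$$

**All stages.** There are $O(\log(2/\eta))$ stages, and each has $k_s\ge C_0\eta^{-1/6}$. For large $C_0$, the event $\mathcal G$ that all stages succeed has probability at least $1-\eta/100$. The number of products is $\sum_s2k_s=O((d/\eta)^{1/3})$.

Let $y_s$ and $\Phi_s$ denote the values before stage $s$, held constant if the loop ends early. Let $\mathcal G_s$ be the event that all earlier stages succeeded. By (5),

$$\mathbb E[\Phi_s\mathbf 1_{\mathcal G_s}]\le\varrho^sN+Cd.$$

We have $\|y_{s+1}-y_s\|_A=\|u_k\|_B$ and $d/k_s^3\le\eta\varrho^{-s/2}$. So (4) gives

$$\mathbb E\big[\|y_{s+1}-y_s\|_A^2\mathbf 1_{\mathcal G}\big]\le C\big(\eta\varrho^{s/2}N+\eta\varrho^{-s/2}d\big).$$

The square roots of these bounds, summed over $s$ with $\varrho^s>\eta$, total $O(\sqrt{\eta N}+\sqrt d)$.

Given the final $y$, the last rounding satisfies $\mathbb E\|\sigma-y\|_A^2\le\sum_j(1-y_j^2)\le2\Phi$. The final $\Phi$ satisfies $\mathbb E[\Phi\mathbf 1_{\mathcal G}]\le\eta N+Cd$. Minkowski's inequality completes the proof. ∎

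## C Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Since $u\in\mathcal T_w$, we have $w+tu\in\mathcal P$ for small $t$. Put $\Delta=\theta^*(w+tu)-\theta^*(w)$. By (1), $\|\Delta\|=O(t)$. Expanding the optimality condition gives

$$0=\tfrac tKVu+H\Delta+O(t^2).$$

Hence the vector of loss differences is $-V^\top\Delta+O(t^2)=\frac tKV^\top H^{-1}Vu+O(t^2)$. The implied constants depend only on $n$, $K$, $\|u\|$ and the parameters in Assumption 1, so the selector can choose $t$. ∎

**Lemma 4 (Pivotal rounding [13]).** *Given $x\in\mathcal P$ and an integer $b\ge0$, one can sample $x'\in\mathcal P\cap2^{-b}\mathbb Z^n$, without retraining, such that all vectors $v_e$ of norm at most $1$ satisfy*

$$\mathbb E\Big\|\sum_e(x_e'-x_e)v_e\Big\|^2\le2\sum_e\operatorname{Var}(x'_e)\le2^{1-b}K.$$

*Coordinates already on the grid are unchanged.*

*Proof.* A source with one off-grid coordinate has a second one. Move the two in opposite directions, within their grid cells, by a mean-zero step that puts one of them on the grid. Repeat. The increments are orthogonal in $L^2$, and $\|v_e-v_f\|^2\le4$. Each step contributes to the variances of two coordinates, which gives the first inequality. The second follows from $\operatorname{Var}(x_e')\le2^{-b}x_e$. ∎

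*Proof of Theorem 3.* Put $\bar b=\lceil\log_2(1/\epsilon)\rceil$. Apply Lemma 4 to $\pi$ with $b=\bar b$ to obtain $w$. Its support has size at most $2K/\epsilon$. By (1),

$$\mathbb E\|\theta^*(w)-\theta^*(\pi)\|^2\le\frac{2\epsilon G^2}{\mu^2K}.$$

Retrain once at $w$ and put $A=A_w$. Every later retraining comes from Lemma 1, so it stays within the support of $w$. By (2) and Markov's inequality, it suffices to find a feasible $S$ with

$$\mathbb E\big[\|\mathbf 1_S-w\|_A^2\mathbf 1_{\mathcal G}\big]\le C(\epsilon K+d)\quad\text{for an event with }\Pr[\mathcal G]\ge0.95.\tag{6}$$

**Case $\epsilon\ge d^{-2}$.** Start from $x=w$. For $b=\bar b,\dots,1$, suppose that $x\in\mathcal P\cap2^{-b}\mathbb Z^n$. Each source has an even number of coordinates with $2^bx_e$ odd. Pair these within sources to obtain $N\le2^bK$ pairs $(e,f)$. Let $J$ have columns $\frac12(\mathbf e_e-\mathbf e_f)$.

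Integral coordinates never change, so these columns lie in $\mathcal T_w$. The matrix $J^\top AJ$ satisfies the hypotheses of Theorem 2. Run Algorithm 1 on it with $\eta_b=\epsilon2^{b/2}\le1$, and update

$$x\leftarrow x+2^{1-b}J\sigma\in\mathcal P\cap2^{1-b}\mathbb Z^n.$$

The last $x$ is the indicator of a feasible $S$. The number of products is $O(\sum_b(d/\eta_b)^{1/3})=O((d/\epsilon)^{1/3})$. The total failure probability is at most $\sum_b\eta_b/100<0.05$. By Minkowski's inequality, the square root of the expectation in (6) is at most

$$C\sum_b2^{-b}\sqrt{\epsilon2^{3b/2}K+d}=O\big(\sqrt{\epsilon K}+\sqrt d\big).$$

**Case $\epsilon<d^{-2}$.** Let $\Pi$ project onto $\mathcal T_w$, and put $\bar A=\Pi A\Pi$. Compute $Y\approx\bar A\Omega$ for a Gaussian $\Omega$ with $k=25d$ columns. Let $P$ project onto the top $\min\{d,n\}$ left singular vectors of $Y$.

Since $\bar A\Omega$ has rank at most $d$, we have $\|(I-P)\bar A\Omega\|\le2\delta\sqrt k$. With probability at least $0.98$, $\Omega^\top$ has least singular value at least $1$ on the range of $\bar A$. In that case $\|(I-P)\bar A\|\le2\delta\sqrt k$.

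Choose a vertex $x$ of

$$\{x\in\mathcal P:\ x-w\in\mathcal T_w,\ P(x-w)=0\}.$$

Then $\|x-w\|_A^2\le2\delta n\sqrt k\le1$ for small $\delta$. Suppose $x$ has $m$ fractional coordinates lying in $h'$ sources. Being a vertex forces $m\le d+h'$, and integral budgets force $m\ge2h'$. So $m\le2d$. Rounding $x$ by Lemma 4 with $b=0$ gives $\mathbb E\|\mathbf 1_S-x\|_A^2\le d$. This proves (6). ∎

## D Proof of Theorem 4

Rescale so that $\mu=G=1$. In this proof, constants may depend on $\kappa$ and the rescaled $L_H$. Put $\lambda=\epsilon/d$. Call a quantity *negligible* if it is $O(\lambda^{-C}K^{-c})$. The hypothesis on $K$ makes each such quantity smaller than any fixed power of $\lambda$ that we need.

**Candidate swaps.** Split each source into $K_i$ equal blocks. From block $j$, draw $a_j$ and $a_j'$ independently and uniformly. For $I\subseteq[K]$, let $S_I$ contain $a_j'$ for $j\in I$ and $a_j$ otherwise. Every $S_I$ is feasible.

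Put $\bar\theta=\theta^*(\bar\pi)$ and $g_e=\nabla\ell_e(\bar\theta)$, and define

$$b=\frac1{\sqrt K}\sum_jg_{a_j},\qquad V=\frac1{\sqrt K}\big(g_{a_j'}-g_{a_j}\big)_j,\qquad H=\frac1K\sum_j\nabla^2\ell_{a_j}(\bar\theta).$$

Then $\|V\|_F\le2$. By (1), $\|\theta^*(S_I)-\bar\theta\|\le\|b+V\mathbf 1_I\|/\sqrt K$. So we want $\|b+V\mathbf 1_I\|^2=O(\epsilon)$.

We have $\mathbb Eb=0$ and $\mathbb EVV^\top=2\Sigma$, where $\Sigma=\mathbb Ebb^\top$. Moreover,

$$\begin{gathered}\mathbb E\|b\|^2\le1,\qquad\mathbb E\,b^\top(\Sigma+\lambda I)^{-1}b\le d,\qquad\mathbb E\|VV^\top-2\Sigma\|_F^2=O(1/K),\\ \mathbb E\sup_{\|\alpha\|\le1}\big\|V|V^\top\alpha|\big\|=O(d/\sqrt K).\end{gathered}$$

Absolute values are taken entrywise. For the last bound, the columns of $V$ are independent and symmetric, so we may insert Rademacher signs. For each row $i$, we then apply the contraction principle to the $2K^{-1/2}$-Lipschitz maps $t\mapsto V_{ij}|t|$.

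With probability $0.9$, all four quantities are within constant factors of these bounds. Condition on such draws. In particular, $VV^\top+\lambda H\succeq\frac12(\Sigma+\lambda I)$.

**The target.** Put $B=V^\top H^{-1}V$ and $v=V^\top H^{-1}b$. The solution of $(B+\lambda I)u^*=-v$ is $u^*=V^\top\alpha$, where $\alpha=-(VV^\top+\lambda H)^{-1}b$. Thus $\|\alpha\|=O(1/\lambda)$ and

$$\|b+Vu^*\|^2=\|\lambda H\alpha\|^2\le\kappa\lambda\,b^\top(VV^\top+\lambda H)^{-1}b=O(\epsilon).$$

Both $\|V|u^*|\|$ and $\|u^*\|_\infty$ are negligible, and $2u_+^*=u^*+|u^*|$. So if we find $u$ with $\|u-u^*\|\le\sqrt\epsilon$, then $p=\min\{1,2u_+\}$ satisfies $\|b+Vp\|=O(\sqrt\epsilon)$.

Include each $j$ in $I$ independently with probability $p_j$. Then

$$\mathbb E\|V(\mathbf 1_I-p)\|^2\le4\|p\|_1/K\le4\|p\|/\sqrt K,\tag{7}$$

which is negligible. Hence $S_I$ has the required quality with probability at least $0.9$. It remains to find $u$.

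**Products from feasible subsets.** Retraining on $S_I$ reveals

$$r(I)_j=(\ell_{a_j}-\ell_{a_j'})(\theta^*(S_I))-(\ell_{a_j}-\ell_{a_j'})(\bar\theta).$$

The average Hessian of $S_I$ at $\bar\theta$ is $H+O(|I|/K)$. With $\beta=\|b+V\mathbf 1_I\|$, the expansion in Lemma 1 gives

$$\|r(I)-v-B\mathbf 1_I\|=O\big(\beta|I|/K+\beta^2/\sqrt K\big).$$

In particular, $\tilde v=r(\emptyset)$ is negligibly far from $v$.

For a unit vector $x$, sample $I$ and $I'$ with inclusion probabilities $x_+$ and $x_-$. For each set, $\mathbb E\beta^2=O(1)$ and the expected squared size is $O(K)$. Together with (7), this gives

$$\mathbb E\|r(I)-r(I')-Bx\|=O(K^{-1/4}).$$

Over $\operatorname{poly}(1/\lambda)$ adaptive products, the sum of the errors is therefore negligible with probability $0.9$.

**Solving the system.** Run the Lanczos method from $\tilde v$, with full reorthogonalization and these inexact products. Let $q_t$ be the orthonormal queries and $e_t$ the errors. Let $\hat e_t$ be the part of $e_t$ orthogonal to $q_1,\dots,q_t$, and define

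$$\tilde B=B+\sum_t\big(\hat e_tq_t^\top+q_t\hat e_t^\top+\langle e_t,q_t\rangle q_tq_t^\top\big).$$

This matrix is symmetric and negligibly far from $B$. The vector $\tilde Bq_t$ differs from the $t$-th answer only within $\operatorname{span}(q_1,\dots,q_{t-1})$. The computed basis, diagonal coefficients and subdiagonal coefficients are thus those of exact Lanczos on $\tilde B$. They determine the exact conjugate gradient iterates for $(\tilde B+\lambda I)u=-\tilde v$. The solution of this system is negligibly far from $u^*$.

Since $\operatorname{tr}B\le4$, all but $4\lambda^{-1/3}$ eigenvalues of $\tilde B+\lambda I$ lie in $[\lambda/2,3\lambda^{1/3}]$, and the others are larger. Take the residual polynomial with a root at each outlier, multiplied by a Chebyshev polynomial for this interval [17]. It shows that $O(\lambda^{-1/3}\log(1/\lambda))$ iterations reach error $\lambda/2$. This gives $\|u-u^*\|\le\sqrt\epsilon$. The total failure probability is at most $0.3$. ∎

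## E Proof of Theorem 5

### E.1 Two Facts about Singular Gaussian Matrices

Let $\mathsf G_q$ be the law of a $q\times q$ standard Gaussian matrix $\Gamma$. Let $\mathsf G_q^-$ be the law of $(I-aa^\top)\Gamma$, where $a$ is an independent uniform unit vector. Both laws are invariant under orthogonal maps on either side, and hence under transposition.

**Lemma 5.** *Let $X\sim\mathsf G_q^-$. Suppose an algorithm makes at most $J\le q/2-1$ products with $X$ or $X^\top$, the last being $Xu$. Then*

$$\Pr\big[u\ne0,\ \|Xu\|\le\delta\|u\|/\sqrt q\big]\le2.35\,\delta+\sqrt{J/q}.$$

*Proof.* Let $X$ have law $\mathsf G_p$ or $\mathsf G_p^-$, and fix a unit vector $b$. Decompose

$$X=a_1(\chi b+g)^\top+X_1,$$

where $Xb=\chi a_1$ with $\chi\ge0$ and $\|a_1\|=1$, where $g\perp b$, and where $X_1$ maps $b^\perp$ to $a_1^\perp$.

Under either law, $\chi$, $a_1$ and $g$ are independent, $a_1$ is uniform, and $g$ is standard Gaussian on $b^\perp$. Given these, $X_1$ has the same type of law in dimension $p-1$. To see this for $\mathsf G_p^-$, condition on $a$, so that $X$ is a Gaussian map into $a^\perp$, and note that $(a,a_1)$ is a uniform orthonormal pair.

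The only difference between the revealed variables is that $\chi$ has law $\chi_p$ in the first case and $\chi_{p-1}$ in the second. The likelihood ratio is $\chi/\mathbb E\chi_{p-1}$. Since $\operatorname{Var}\chi_{p-1}\le1$,

$$\mathrm{KL}(\chi_p\,\|\,\chi_{p-1})\le\frac{\operatorname{Var}\chi_{p-1}}{(\mathbb E\chi_{p-1})^2}\le\frac1{p-2}.$$

Answer each product by applying this decomposition to the still hidden block, or to its transpose, and revealing $(\chi,a_1,g)$. By the chain rule, the two transcripts have divergence at most $J/(q-J-1)\le2J/q$. By Pinsker's inequality, their total variation distance is at most $\sqrt{J/q}$.

The event in the lemma is determined by the transcript. Under $\mathsf G_q$ it implies $\sigma_{\min}(X)\le\delta/\sqrt q$, which has probability at most $2.35\,\delta$ by [24]. ∎

**Lemma 6.** *Let $X\sim\mathsf G_q^-$ and $m=q-1$. Let $\lambda_1<\dots<\lambda_m$ be the nonzero eigenvalues of $X^\top X$.*

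*(a) For $\delta\le0.1$, with probability at least $1-2\delta$ we have $\lambda_j\ge j\delta/q$ for all $j$.*

*(b) Let $M_j$ be the supremum of the conditional density of $\lambda_j$ given the other eigenvalues. Then $\mathbb EM_j\le q/2$.*

*Proof.* These are the squared singular values of an $m\times(m+1)$ Gaussian matrix. Their joint density is [27]

$$f(\lambda)\propto\prod_{i<j}(\lambda_j-\lambda_i)\,e^{-\sum_j\lambda_j/2}.$$

Let $s_j=\lambda_j-\lambda_{j-1}$, with $\lambda_0=0$.

(a) In the variables $s_j$, the density is $\prod_je^{-ms_j/2}$ times a coordinatewise nondecreasing function. By Harris's inequality, a decreasing event is no more likely than it is for independent exponential gaps of rate $m/2$. For such gaps,

$$\Pr[\lambda_j<j\delta/q]\le(j\delta/2)^j/j!\le(e\delta/2)^j.$$

These bounds sum to at most $2\delta$.

(b) We have $\mathbb EM_j=\int\sup_{\lambda_j}f\,d\lambda_{-j}$. For $j=1$, the supremum is at $\lambda_1=0$. The integral is then the marginal density of $\lambda_1$ at zero. This equals $m/2$, because $s_1$ is exponential with that rate.

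For $j\ge2$, the density vanishes at $\lambda_j=\lambda_{j-1}$. Hence

$$\mathbb EM_j\le\int(\partial_{\lambda_j}f)_+\le\mathbb E\sum_{i<j}\frac1{\lambda_j-\lambda_i}.$$

The density also vanishes at $s_j=0$ and as $s_j\to\infty$, so $\int\partial_{s_j}f=0$. This says that

$$\mathbb E\sum_{i<j\le k}\frac1{\lambda_k-\lambda_i}=\frac{m-j+1}2.$$

The terms with $k=j$ give the claim. ∎

### E.2 The Hard Distribution

Fix $\delta=10^{-2}$ and $\gamma=10^{-4}$. Put

$$q=\max\{\lceil d^{1/3}\rceil,\lceil T/\gamma\rceil\},\qquad D=d-q,\qquad\lambda_*=\delta/q.$$

For small $c$, we have $d/2\le D\le q^3$. Let $\mathcal T\subseteq\mathbb R^n$ be the space of vectors summing to zero on each source. Its dimension is $N=n-h\ge K\ge2d$.

Draw the following independently:

- a matrix $X\sim\mathsf G_q^-$;
- decoy values $\beta_1,\dots,\beta_D$ with density $g(\lambda)=2\lambda_*^2\lambda^{-3}\mathbf 1[\lambda\ge\lambda_*]$;
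- a uniform orthogonal matrix $U_1\in\mathbb R^{d\times d}$;
- a uniform orthonormal frame $U_2\in\mathbb R^{n\times d}$ in $\mathcal T$.

Set

$$Z_0=U_1\big(X\oplus\operatorname{diag}(\sqrt{\beta_1},\dots,\sqrt{\beta_D})\big)U_2^\top.$$

We have $\mathbb E\|Z_0\|_F^2\le q^2+2D\lambda_*\le2q^2$. Also $\|Z_0\|^2\le9q$, except with probability $e^{-q/2}+D(\lambda_*/9q)^2$. Concentration on the unit sphere of $\mathcal T$ and a union bound over the columns show that, with probability at least $0.9$, every column has norm at most

$$C\big(q+\sqrt{q\ln n}\big)/\sqrt N\le C_2q/\sqrt N.$$

Here we used $\ln n\le q$. Let the vectors $z_e$ in (3) be the columns of

$$Z=\frac{G\sqrt N}{2C_2q}Z_0.$$

The instance then satisfies $\|z_e\|\le G/2$, and hence Assumption 1, with probability at least $0.9$. On other instances we stop the selector after $T$ queries and let it return any permitted output.

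Since $Z\bar\pi=0$, we have

$$\theta^*(w)=\frac{Zw}{\mu\|w\|_1},\qquad\mathcal E(w)=\frac{\|Zw\|^2}{2\mu\|w\|_1^2}.$$

Each query can be answered by one product with $Z$ or $Z^\top$. A simulator that draws $\beta$, $U_1$ and $U_2$ itself needs only one product with $X$ or $X^\top$ per query.

Let $w$ be the selector's output. It is supported on at most half of each source, so Cauchy–Schwarz gives

$$\|\Pi_{\mathcal T}w\|^2\ge\tfrac12\|w\|^2\ge\frac{\|w\|_1^2}{2K}.$$

Let $x$ be $\Pi_{\mathcal T}w$ rescaled so that $\|x\|^2=N$. For a small constant $c_1$ chosen below, put $\tau=c_1D/q$ and define the event

$$\mathcal S=\{\|Z_0x\|^2\le\tau\}.$$

Outside $\mathcal S$,

$$\mathcal E(w)\ge\frac{c_1}{16C_2^2}\cdot\frac{G^2}{\mu K}\cdot\frac D{q^3}\ge\frac{cG^2}{\mu K}\min\Big\{1,\frac d{T^3}\Big\}.$$

It therefore suffices to prove $\Pr[\mathcal S]\le0.11$. The instance is then valid and the error is large with probability at least $0.79$, and averaging yields the instance required by the theorem.

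### E.3 A Good Subset Reveals the Hidden Null Vector

List the nonzero squared singular values of $Z_0$ as

$$\Lambda=(\lambda_1,\dots,\lambda_m,\beta_1,\dots,\beta_D),\qquad m=q-1.$$

Given $\Lambda$, we have $Z_0=\sum_{i=1}^{d-1}\sqrt{\Lambda_i}\,o_iv_i^\top$ for independent uniform frames $(o_i)$ in $\mathbb R^d$ and $(v_i)$ in $\mathcal T$. Let $v_0$ be the image under $U_2$ of a unit null vector of $X$, padded with zeros.

Let $\mathcal H$ be the event that $j\lambda_*\le\lambda_j\le9q$ for all $j\le m$. Lemma 6(a) and the norm bound above give $\Pr[\mathcal H^c]\le3\delta$.

**Step 1: The output overlaps the null vector.** On $\mathcal S\cap\mathcal H$, all $\Lambda_i$ are at least $\lambda_*$. The part of $x$ outside $\ker Z_0$ therefore has squared norm at most $\tau/\lambda_*\le N/2$, provided $c_1\le\delta/2$.

Given $Z_0$, $\Lambda$ and the selector's randomness, $v_0$ is uniform on the unit sphere of $\mathcal T\cap\ker Z_0$. A fixed coordinate of a uniform unit vector in dimension $k\ge3$ is smaller than $\delta/\sqrt k$ in absolute value with probability at most $\delta$. Hence

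$$\Pr\big[\mathcal S\cap\mathcal H\cap\{\langle x,v_0\rangle^2<\delta^2/2\}\big]\le\delta.\tag{8}$$

**Step 2: The hard directions are treated like decoys.** The conditional description of $Z_0$ makes sense for every positive tuple $\Lambda$. For each such tuple, define

$$\phi_i(\Lambda)=\mathbb E\big[\Lambda_i\langle x,v_i\rangle^2\mathbf 1_{\mathcal S}\mid\Lambda\big].$$

By the definition of $\mathcal S$, we have $\sum_i\phi_i\le\tau$. The selector's answers depend only on $Z_0$, so permuting $\Lambda$ permutes the $\phi_i$.

Fix $j\le m$ and the other eigenvalues $\lambda_{-j}$. If $\lambda_j$ were drawn independently from $g$, it would be exchangeable with the $D$ decoys. Therefore

$$\int g(\lambda_j)\,\mathbb E_\beta\,\phi_j(\Lambda)\,d\lambda_j\le\frac\tau{D+1}.$$

The true conditional density of $\lambda_j$ is at most $M_j$. Under the true law, Lemma 6(b) now gives

$$\mathbb E\big[g(\lambda_j)\,\lambda_j\langle x,v_j\rangle^2\mathbf 1_{\mathcal S}\big]\le\frac q2\cdot\frac\tau D=\frac{c_1}2.\tag{9}$$

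**Step 3: Filter out the larger eigenvalues.** Let $r=\lceil\gamma q\rceil$, and let $\mathrm T_r$ be the Chebyshev polynomial of degree $r$. The polynomial

$$\varphi(\lambda)=\frac{9q}{2r^2\lambda}\Big(1-\mathrm T_r\Big(1-\frac{2\lambda}{9q}\Big)\Big)$$

has degree $r-1$ and satisfies $\varphi(0)=1$. On $(0,9q]$ it satisfies $0\le\varphi(\lambda)\le9q/(r^2\lambda)$. Put $C_3=(9/(\gamma^2\delta))^6$. On $\mathcal H$,

$$\varphi(\lambda_j)^6\le C_3(\lambda_*/\lambda_j)^6\le\tfrac12C_3\lambda_*\,j^{-3}g(\lambda_j).\tag{10}$$

The simulator takes the first $q$ coordinates $y$ of $U_2^\top x$. It computes $u=\varphi(X^\top X)^3y$ and then $Xu$. In total it uses at most $T+6(r-1)+1\le8\gamma q$ products. We have

$$\|u\|^2\ge\langle x,v_0\rangle^2,\qquad\|Xu\|^2=\sum_{j\le m}\varphi(\lambda_j)^6\lambda_j\langle x,v_j\rangle^2.$$

By (9) and (10), $\mathbb E[\|Xu\|^2\mathbf 1_{\mathcal S\cap\mathcal H}]\le C_3c_1\delta/q$. Choose $c_1=\delta^4/(2C_3)$. Markov's inequality gives

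$$\Pr\big[\mathcal S\cap\mathcal H\cap\{\|Xu\|^2>\delta^4/(2q)\}\big]\le\delta.\tag{11}$$

By (8) and (11), with probability at least $\Pr[\mathcal S]-5\delta$ the simulator finds $u\ne0$ with $\|Xu\|\le\delta\|u\|/\sqrt q$. Lemma 5 then yields

$$\Pr[\mathcal S]\le7.35\,\delta+\sqrt{8\gamma}<0.11.\qquad∎$$

## F Proof of Theorem 1

**Upper bounds.** Lemma 4 with $b=0$, together with (1), gives $\mathcal E_T=O(\kappa G^2/(\mu K))$ without retraining. If $d/T^3$ is below a small constant, apply Theorem 3 with $\epsilon=Cd/T^3$. If $T\ge Cd$, apply it with $\epsilon=\min\{\frac12,d/K\}$.

**Lower bounds.** Put $d'=\min\{d,K\}$. Since every $\bar\pi_e\le\frac12$, we can greedily form $d'$ disjoint groups of samples, each with $\bar\pi$-mass in $[\frac14,\frac34]$. Use the losses (3), with $z_e=\frac G2\mathbf e_j$ on group $j$ and $z_e=0$ elsewhere. A feasible $S$ contains an integer number of samples from each group, so

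$$\mathcal E(S)=\frac{\|Z(\mathbf 1_S-\bar\pi)\|^2}{2\mu K^2}\ge\frac{G^2d'}{128\,\mu K^2}.$$

This holds for every $T$, and it settles the case $2d>K$. When $2d\le K$, Theorem 5 with $2T$ queries supplies the term $\min\{1,d/T^3\}$. ∎

## G Limitations

The results are worst-case statements for smooth, strongly convex losses. We have not optimized the absolute constants or the dependence on $\kappa$, and we report no experiments. The upper bounds assume exact training, and Theorem 3 takes differences between nearby masks, which requires high numerical precision. Theorem 4 removes fractional masks only for polynomially large $K$. The complexity of unweighted retraining for smaller $K$ remains open. Finally, the lower bound counts queries, so it does not constrain methods that can read all raw features or all individual gradients for free.
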